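\documentclass[pre,onecolumn]{revtex4}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\etal}{{\it{}et~al.}}
\newcommand{\defn}{\textit}
\newcommand{\Ord}{\mathrm{O}}
\renewcommand{\Re}{\mathop\mathrm{Re}}
\renewcommand{\Im}{\mathop\mathrm{Im}}
\newcommand{\mat}{\mathbf}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Hearing the degree distribution of a random network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the limiting adjacency spectral density of the configuration model determines its degree distribution whenever the mean degree is finite, with no assumption on higher moments. More precisely, for two degree distributions with finite positive means, the Fourier transforms of the spectral densities agree up to time~$T$ if and only if the averages of $\cos(\tau\sqrt{k})$ over the degree~$k$ do. When the mean is infinite the density is a point mass at zero. We also locate the threshold for stable recovery in Wasserstein distance. Among distributions on the positive integers with $p_k\le k^{-\alpha}$, the map from degrees to squared eigenvalues is bi-Lipschitz if $\alpha>3$, while for $2<\alpha<3$ its inverse is not H\"older continuous with any exponent.
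\end{abstract}

\maketitle

\section{Introduction}
The distribution of the eigenvalues of the adjacency matrix, or spectral density, is a common fingerprint of a network. It is used to compare networks and to fit random graph models to data~\cite{TSFF12}, and much effort has gone into calculating it for particular models. The basic case is the configuration model, the random graph with a given degree distribution, whose spectral density in the limit of large size is a function of that distribution alone.

In this paper we ask whether that function can be inverted. For general networks the spectrum does not determine the degrees, even in the absence of loops: there are two trees on eight nodes with the same eigenvalues and different degrees~\cite{CS57}. For the configuration model, a count of closed walks shows that for $r\ge2$ the spectral moment of order $2r$ is twice the $r$th moment of the degree plus a function of lower moments. This settles the question for distributions that are determined by their moments. It leaves out all power laws $p_k\sim k^{-\alpha}$, however, and for $\alpha\le3$ it yields nothing beyond the mean degree. It can fail even when all moments are finite, as we will show with two distributions that have no degree in common and identical spectral moments.

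We prove three results. First, the spectral density determines the degree distribution whenever the mean degree is finite, and we identify exactly which information about the degrees is carried by the Fourier transform of the density up to any given time (Theorem~\ref{thm:unique}). The assumption cannot be weakened, since all distributions with infinite mean give the same density. Second, on any family of distributions whose squared degrees are uniformly integrable and whose means are bounded away from zero, the Wasserstein distance between degrees and that between squared eigenvalues are equal to within a constant factor (Theorem~\ref{thm:stable}). This applies to the family
\begin{equation}
\mathcal{P}_\alpha=\{p:\ p_0=0,\ p_k\le k^{-\alpha}\mbox{ for all }k\ge1\}
\end{equation}
when $\alpha>3$. Third, when $2<\alpha<3$ the inverse map on $\mathcal{P}_\alpha$ satisfies no H\"older estimate (Theorem~\ref{thm:unstable}). The inverse problem thus has two transitions, one for uniqueness at exponent~2 and one for stability at exponent~3.

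Earlier work has dealt mainly with the forward problem. Dorogovtsev~\etal~\cite{DGMS03} wrote down equations for the spectrum of the configuration model and argued that its tail mirrors the tail of the degree distribution under the substitution $k=\lambda^2$. Mihail and Papadimitriou~\cite{MP02} and Chung~\etal~\cite{CLV03} proved, for certain power-law models, that the largest eigenvalues are asymptotic to the square roots of the largest degrees. These results identify the tail of the degree distribution to leading order. K\"uhn~\cite{Kuhn08} and Rogers~\etal~\cite{RCKT08} computed complete spectra by replica and cavity methods. Bordenave and Lelarge~\cite{BL10} proved convergence of the spectral density, and the limit has since been studied through its moments by Enriquez and M\'enard~\cite{EM13}, through its atoms by Salez~\cite{Salez16}, and through its absolutely continuous part by Bordiga~\etal~\cite{BCS26}. When all degrees are scaled up to infinity, Nadakuditi and Newman~\cite{NN13} and Dembo~\etal~\cite{DLZ16} found the density to be a free multiplicative convolution, which can be inverted explicitly. At finite mean degree we know of no earlier uniqueness or stability theorem beyond the moment argument above.

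Our starting point is the degree-based approximation of Newman, Zhang, and Nadakuditi~\cite{NZN19}, in which the messages of the cavity method are replaced by their averages. Within that approximation the Stieltjes transform of the spectrum is the Stieltjes transform of the degree distribution, up to a change of variable and a prefactor. The difficulty is that the error of the approximation decays only as a power of the spectral parameter, whereas the transforms of two different degree distributions can be exponentially close. We overcome this with an exact formula that is linear in the difference of the two distributions, and we show that at suitable values of the spectral parameter the approximation reproduces this formula with small \emph{relative} error. The statement of Theorem~\ref{thm:unique} is modeled on Simon's local uniqueness theorem for Schr\"odinger operators~\cite{Simon99}.

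The paper is organized as follows. In Section~\ref{sec:spectrum} we define the spectral density and derive the formula for its dependence on the degrees. Section~\ref{sec:unique} proves uniqueness and Section~\ref{sec:stable} proves stability. Section~\ref{sec:examples} gives the examples that mark the limits of these results, including the proof of instability, and Section~\ref{sec:concs} contains our conclusions.

\section{Spectral density of the configuration model}
\label{sec:spectrum}
Let $p$ be a probability distribution on $\{0,1,2,\ldots\}$ and let $D$ be a random variable with this law. Except in Section~\ref{sec:infinite}, we always assume that the mean degree $c=\E D$ is positive and finite. We write $q_k=(k+1)p_{k+1}/c$ for the excess degree distribution and $J$ for a random variable with law~$q$. A \defn{branch} is a Galton--Watson tree with offspring distribution~$q$, and $\mathcal{T}_p$ is the tree formed by joining a root to $D$ independent branches. This tree is the local limit of the configuration model when the empirical degree distribution converges to $p$ and its mean converges to~$c$~\cite{Hofstad24}.

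We use two known facts, stated as Lemma~3.1 and Theorem~3.2 of Ref.~\cite{Bordenave25}. The first is that the adjacency operator $\mat{A}$ of $\mathcal{T}_p$, defined on finitely supported vectors, is almost surely essentially self-adjoint. It therefore has a spectral measure at the root, whose expectation we denote by $\mu_p$ and call the \defn{spectral density}, although it may have atoms. The second is that the eigenvalue distribution of any sequence of finite graphs converging locally to $\mathcal{T}_p$ converges weakly to~$\mu_p$. Cutting or reweighting finitely many edges is a bounded perturbation, so essential self-adjointness also holds for a branch, and for any tree assembled from finitely many branches.

Trees are bipartite, so spectral measures at a node are symmetric. The second moment of the spectral measure at the root is the degree of the root, and hence $\int\lambda^2\,\dd\mu_p=c$. We compare degree distributions, and symmetric spectral densities, by the distances
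\begin{equation}
d(p,p')=\sum_{k\ge0}\bigl|\Prob(D>k)-\Prob(D'>k)\bigr|,\qquad
d(\mu,\mu')=\int_0^\infty\bigl|\mu(\lambda^2>x)-\mu'(\lambda^2>x)\bigr|\,\dd x.
\end{equation}
These are the Wasserstein distances between the laws of $D$ and of $\lambda^2$. Convergence in either is equivalent to weak convergence together with convergence of the mean of $D$ or of~$\lambda^2$.

\subsection{Message passing}
For $s\in\mathbb{C}\setminus(-\infty,0]$ we define the \defn{message} sent by a branch with root $o$ to be $Y=s\langle\delta_o,(s+\mat{A}^2)^{-1}\delta_o\rangle$, where $\mat{A}$ is now the adjacency operator of the branch. In the notation of Ref.~\cite{NZN19}, $s=-z^2$ and $Y=z^2h$. Let $Y_0,Y_1,\ldots$ be independent copies of~$Y$, independent also of $D$ and~$J$, and put $S_k=Y_1+\dots+Y_k$. The Schur complement formula gives the usual message passing equations,
\begin{equation}
Y\stackrel{\mathrm{d}}{=}{s\over s+S_J},\qquad
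\int{\dd\mu_p(\lambda)\over s+\lambda^2}=\E\,{1\over s+S_D}.
\label{eq:messages}
\end{equation}
For $s>0$ we have $0<Y\le1$, and for $\Im s>0$ we have $\Im Y\ge0$. We will sometimes write $s=t^2$ with $\Re t>0$ and use $y=Y/t=\langle\delta_o,(t+\ii\mat{A})^{-1}\delta_o\rangle$, which satisfies $\Re y>0$ and $|y|\le1/\Re t$.

Both $\mu_p$ and the law of $Y$ depend continuously on~$p$. Indeed, if $d(p^n,p)\to0$ we can couple the trees so that each fixed ball around the root eventually agrees. The adjacency operators then converge on a common core, and so in the strong resolvent sense~\cite[Theorem~VIII.25]{RS80}. Thus the messages converge in law and, since the mean degrees converge, $d(\mu_{p^n},\mu_p)\to0$.

\subsection{Varying the degree distribution}
Given two degree distributions $p^0$ and $p^1$, let $p^\theta=(1-\theta)p^0+\theta p^1$. We label quantities belonging to $p^\theta$ with the index~$\theta$, and define
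\begin{equation}
a_k=p^1_k-p^0_k,\qquad b_k=\sum_{j>k}a_j,\qquad
N(x)=\mu_1(\lambda^2>x)-\mu_0(\lambda^2>x).
\end{equation}
Then $\|b\|_1=d(p^0,p^1)$, $\|N\|_1=d(\mu_0,\mu_1)$, and $\sum_kb_k=\int_0^\infty N\,\dd x=c_1-c_0$. The difference of the two spectra is encoded in the function
\begin{equation}
F(s)=\int_0^\infty{N(x)\over s+x}\,\dd x=\int\log\biggl(1+{\lambda^2\over s}\biggr)\dd(\mu_1-\mu_0)(\lambda).
\label{eq:defsF}
\end{equation}
We will express it in terms of
\begin{equation}
\Lambda_k(s)=\E\log\biggl(1+{Y_0\over s+S_k}\biggr),
\end{equation}
which measures the effect of attaching one more branch to a node of degree~$k$. Note that $0\le\Lambda_k(s)\le1/s$ for $s>0$. The derivation rests on the stationarity of the Bethe free energy, a standard device in the cavity method~\cite{MP01}.

\begin{lemma}
\label{lem:variation}
For all $s>0$,
\begin{equation}
F(s)=\int_0^1\biggl[2\sum_kb_k\Lambda^\theta_k(s)-(c_1-c_0)\sum_kq^\theta_k\Lambda^\theta_k(s)\biggr]\dd\theta.
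\label{eq:variation}
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that all degrees are at most~$\Delta$. For a probability law $\nu$ on $[0,1]$, with $y_1,y_2,\ldots$ drawn independently from~$\nu$, let
\begin{equation}
\mathcal{B}(\theta,t,\nu)=\sum_kp^\theta_k\,\E\log(t+y_1+\dots+y_k)-{c_\theta\over2}\,\E\log(1+y_1y_2).
\end{equation}
For real $t\ge2\sqrt\Delta$ the recursion $y=1/(t+y_1+\dots+y_J)$, viewed as a map on laws, contracts the Wasserstein distance $W$ by a factor of~$\frac14$ and is Lipschitz in $(\theta,t)$. Its fixed point $\nu_{\theta,t}$, which is the law of the message~$y$, is therefore Lipschitz in $(\theta,t)$. Expanding the product measures, and bounding mixed differences of the smooth integrands by means of an optimal coupling, we get
\begin{equation}
\mathcal{B}(\theta,t,\nu')-\mathcal{B}(\theta,t,\nu)
=c_\theta\int\E\bigl[\log(t+y+y_1+\dots+y_J)-\log(1+yy_1)\bigr]\dd(\nu'-\nu)(y)+\Ord\bigl(W(\nu,\nu')^2\bigr).
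\end{equation}
At $\nu=\nu_{\theta,t}$ we may replace $y_1$ in the second logarithm by $1/(t+y_1+\dots+y_J)$. The expectation is then independent of $y$ and the integral vanishes. Consequently $\mathcal{B}(\theta,t,\nu_{\theta,t})$ can be differentiated in $\theta$ and $t$ as though $\nu$ were fixed.

By Eq.~\eqref{eq:messages} its $t$-derivative is $\int t(t^2+\lambda^2)^{-1}\dd\mu_\theta$. Since $\mathcal{B}-\log t\to0$ as $t\to\infty$, we have $\mathcal{B}(\theta,t,\nu_{\theta,t})=\frac12\int\log(t^2+\lambda^2)\,\dd\mu_\theta$. Integrating the $\theta$-derivative now gives
\begin{equation}
F(t^2)=\int_0^1\biggl[2\sum_ka_k\,\E\log(t+y_1+\dots+y_k)-(c_1-c_0)\,\E\log(1+y_1y_2)\biggr]\dd\theta,
\label{eq:variation2}
\end{equation}
where the $y_i$ are independent messages for~$p^\theta$. Both sides are analytic for $\Re t>0$, so the identity holds throughout that half-plane. Summation by parts turns the first term into $2\sum_kb_k\Lambda_k^\theta$, and the recursion gives $\E\log(1+y_1y_2)=\sum_kq^\theta_k\Lambda^\theta_k$.

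For general distributions we apply this result to $\min(D,\Delta)$, which has the effect of setting $b_k=0$ for $k\ge\Delta$, and let $\Delta\to\infty$. Continuity in $p$ and the bound $\Lambda_k\le1/s$ justify the limit.
\end{proof}

\section{Recovering the degree distribution}
\label{sec:unique}
For any summable sequence $b$ we define
\begin{equation}
f(\sigma)=\int_0^\infty{b_{\lfloor x\rfloor}\over\sigma+x}\,\dd x=\sum_kb_k\log\biggl(1+{1\over\sigma+k}\biggr).
\label{eq:defsf}
\end{equation}
This function vanishes identically only if $b=0$. Since $|w^2+x|\ge(\Re w)^2$, the function $f(w^2)$ is bounded and analytic for $\Re w>1$. When $b$ comes from two degree distributions, $f(\sigma)=\sum_ka_k\log(1+k/\sigma)$, which is Eq.~\eqref{eq:defsF} with $k$ in place of~$\lambda^2$.

If the means $c_0$ and $c_1$ were equal and every message took the same value~$m$, then Eq.~\eqref{eq:variation} would read $F(s)=2f(s/m)$, and uniqueness would follow at once. In this section we show that a form of this relation holds for the true messages.

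\subsection{Degree-based approximation}
Let $s>0$ and let $m=\E Y$ be the mean message. The approximation of Ref.~\cite{NZN19} is the equation $m=\Phi(m)$, where
\begin{equation}
\Phi(x)=\sum_kq_k\,{s\over s+kx}.
\end{equation}
Its error can be bounded without any higher moments of the degree. Taking expectations in the identity
\[
{s\over s+S_k}-{s\over s+km}=-{s(S_k-km)\over(s+km)^2}+{s(S_k-km)^2\over(s+km)^2(s+S_k)},
\]
and using $\mathrm{Var}\,S_k\le km$ and $(s+km)^2\ge4skm$, we find that
\begin{equation}
0\le m-\Phi(m)\le{1\over4s}.
\label{eq:approx}
\end{equation}
The mean message can also be read off approximately from the spectrum. By Eq.~\eqref{eq:messages} and symmetry among the branches at the root,
\[
\int{\lambda^2\,\dd\mu_p\over s+\lambda^2}=\E\,{S_D\over s+S_D}=c\,\E\,{Y_0\over s+S_J+Y_0}=c\,\E\,{Y_0Y_1\over s+Y_0Y_1},
\]
and since $0\le Y_0Y_1\le1$ it follows that
\begin{equation}
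\biggl|m^2-{s\over c}\int{\lambda^2\,\dd\mu_p\over s+\lambda^2}\biggr|\le{1\over s}.
\label{eq:mfrommu}
\end{equation}
Finally, $m_\theta\ge\sum_kq_k^\theta\,s/(s+k)$, and $q^\theta$ is a mixture of $q^0$ and~$q^1$. Hence $m_\theta\to1$ as $s\to\infty$, uniformly in~$\theta$.

\subsection{Fluctuations of the messages}
Next we control the error made by replacing the messages in Eq.~\eqref{eq:variation} by a constant. Roughly speaking, fluctuations of relative size $\epsilon$ displace the argument $\sigma$ of $f$ by $\epsilon\sqrt\sigma$. They are therefore harmless wherever $f$ varies by a bounded factor over distances of order~$\sqrt\sigma$, even if $f$ is exponentially small there.

\begin{lemma}
\label{lem:transfer}
Fix a summable sequence $b$ and a number $L\ge1$. There are constants $\epsilon_0,C>0$ with the following property. Let $\omega^{-1/2}\le\epsilon\le\epsilon_0$, and let $Z_0,Z_1,\ldots$ be independent copies of a random variable $Z\in[0,2]$ with $|\E Z-1|\le\epsilon/\omega$ and $\E(Z-1)^2\le\epsilon^2$. Suppose that $M\ge\e^{-L\omega}$ and
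\begin{equation}
|f(w^2)|\le M\e^{L|w-\omega|}\quad\mbox{for all complex $w$ with }|w-\omega|\le\omega/4.
\label{eq:slow}
\end{equation}
Then
\begin{equation}
\biggl|\sum_kb_k\,\E\log\biggl(1+{Z_0\over\omega^2+Z_1+\dots+Z_k}\biggr)-f(\omega^2)\biggr|\le C\epsilon M.
\label{eq:transfer}
\end{equation}
\end{lemma}

\begin{proof}
Write $\sigma=\omega^2$ and let $G$ denote the sum in Eq.~\eqref{eq:transfer}. Put
\[
\beta(v)={1-\e^{-v}\over v}\sum_kb_k\e^{-kv},\qquad\psi(u)=-\log\E\,\e^{-uZ}.
\]
For $u,v>0$ we have $|\beta(v)|\le\|b\|_1$ and $0\le\psi(u)\le2u$. Frullani's formula $\log(x'/x)=\int_0^\infty(\e^{-ux}-\e^{-ux'})\,\dd u/u$ and the independence of the $Z_i$ give
\begin{equation}
f(\sigma)=\int_0^\infty\e^{-\sigma v}\beta(v)\,\dd v,\qquad
G=\int_0^\infty\e^{-\sigma u}\beta(\psi(u))\,{\psi(u)\over u}\,\dd u.
\label{eq:laplace}
\end{equation}

Since $|Z-1|\le1$, we have $\psi(u)=u+\Ord(\epsilon|u|/\omega+\epsilon^2|u|^2)$ for complex $|u|\le1$. For small $\epsilon_0$, Rouch\'e's theorem provides an analytic inverse $u(v)$ on $|v|\le\frac12$, real for real~$v$, with $u(v)=v+\Ord(\epsilon|v|/\omega+\epsilon^2|v|^2)$. Define
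\[
Q(v)={v\,u'(v)\over u(v)}\,\e^{-\sigma[u(v)-v]}=\sum_{j\ge0}Q_jv^j.
\]
Then $Q_0=1$, and $Q$ is bounded by an absolute constant on the disk $|v|\le1/(\epsilon\omega)$, whose radius is at most~$\epsilon$. By Cauchy's estimate, $|Q_j|\le C(\epsilon\omega)^j$.

Let $v_1=(2L+2)/\omega$ and $P(v)=\sum_{j\le\omega}Q_jv^j$. We make three changes to the integral for~$G$, each at a cost of $\Ord(\e^{-(L+1)\omega})$. First we discard the range $u>u(v_1)$, noting that $u(v_1)\ge v_1/2$. After a change of variable this leaves $\int_0^{v_1}\e^{-\sigma v}\beta(v)Q(v)\,\dd v$. Second we replace $Q$ by~$P$, using $|Q-P|\le C[(2L+2)\epsilon]^\omega$ on $[0,v_1]$ and taking $\epsilon_0$ small. Third we extend the integral back to infinity, using $|P(v)|\le C\omega\,\e^{\epsilon\sigma v}$ for $v\ge0$. By Eq.~\eqref{eq:laplace} the result is
\begin{equation}
G=f(\sigma)+\sum_{1\le j\le\omega}(-1)^jQ_jf^{(j)}(\sigma)+\Ord\bigl(\e^{-(L+1)\omega}\bigr).
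\label{eq:expansion}
\end{equation}

If $w^2$ lies on the circle of radius $j\omega/4$ around $\sigma$, with $\Re w>0$, then $|w-\omega|\le j/4\le\omega/4$. Hence Eq.~\eqref{eq:slow} and Cauchy's estimate give
\[
|f^{(j)}(\sigma)|\le j!\,\biggl({4\over j\omega}\biggr)^{j}M\e^{Lj/4}\le M\biggl({4\e^{L/4}\over\omega}\biggr)^j.
\]
The sum in Eq.~\eqref{eq:expansion} is thus at most $CM\sum_{j\ge1}(4\e^{L/4}\epsilon)^j=\Ord(\epsilon M)$. The last term is $\Ord(\e^{-\omega}M)$, which is also $\Ord(\epsilon M)$.
\end{proof}

\subsection{Points of slow variation}
To obtain a relative error from Lemma~\ref{lem:transfer} we need Eq.~\eqref{eq:slow} to hold with $M=|f(\omega^2)|$. This fails near the zeros of~$f$, but a bounded analytic function does not have enough zeros for it to fail at every large~$\omega$.

\begin{lemma}
\label{lem:points}
Let $g\not\equiv0$ be bounded and analytic for $\Re w>1$. Then $T=-\limsup_{\omega\to\infty}\omega^{-1}\log|g(\omega)|$ is finite, and there are a constant $L$ and real numbers $\omega_n\to\infty$ such that $\omega_n^{-1}\log|g(\omega_n)|\to-T$ and
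\[
|g(w)|\le|g(\omega_n)|\,\e^{L|w-\omega_n|}\quad\mbox{for }|w-\omega_n|\le\omega_n/4.
\]
\end{lemma}

\begin{proof}
After a translation and a rescaling of~$g$, it suffices to treat the case $|g|\le1$ on $\Re w>0$, with disks of radius $\omega_n/2$. We use the Blaschke factorization~\cite{Garnett07}. The zeros $\zeta$ of~$g$, counted with multiplicity, satisfy $\sum_\zeta\Re\zeta/(1+|\zeta|^2)<\infty$, and $g=B\e^{-H}$, where $|B(w)|=\prod_\zeta|w-\zeta|/|w+\bar\zeta|$ and $H$ is analytic with $\Re H\ge0$.

By the Herglotz representation, $\Re H(\omega)/\omega$ has a finite limit as $\omega\to\infty$. For $|w-\omega|\le\omega/2$ the Schwarz--Pick and Harnack inequalities give $|H'(w)|\le\Re H(w)/\Re w\le6\Re H(\omega)/\omega$, which is bounded for large~$\omega$.

For the factor $B$ we put
\[
V(\omega)=\sum_\zeta{\Re\zeta\over|\omega-\zeta|\,|\omega+\zeta|}.
\]
From $|\omega+\zeta|^2-|\omega-\zeta|^2=4\omega\Re\zeta$ and
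\[
{w-\zeta\over w+\bar\zeta}\,{\omega+\bar\zeta\over\omega-\zeta}=1+{2(w-\omega)\Re\zeta\over(\omega-\zeta)(w+\bar\zeta)}
\]
we get $|B(\omega)|\ge\e^{-4\omega V(\omega)}$, and $|B(w)|\le|B(\omega)|\,\e^{4|w-\omega|V(\omega)}$ for $|w-\omega|\le\omega/2$. Since also $|B|\le1$, the lemma follows, with $T=\lim\Re H(\omega)/\omega$, once we find $\omega_n\to\infty$ with $V(\omega_n)\to0$.

A zero with $|\omega-\zeta|>\omega/2$ has $|\omega+\zeta|\le5|\omega-\zeta|$. These zeros contribute at most $5\sum_\zeta\Re\zeta/(\omega^2+|\zeta|^2)$ to $V(\omega)$, which tends to zero. For the others let
\[
U(\omega)=\sum_{|\omega-\zeta|\le\omega/2}\min\bigl(1,|\omega-\zeta|^{-1}\bigr).
\]
A zero appears in this sum only when $2|\zeta|/3\le\omega\le2|\zeta|$ and $\Re\zeta\ge|\zeta|/3$. Its contribution to $\int_4^\infty U(\omega)\,\dd\omega/(\omega\log\omega)$ is therefore $\Ord(1/|\zeta|)=\Ord\bigl(\Re\zeta/(1+|\zeta|^2)\bigr)$, and so this integral is finite. But $\int_4^\infty\dd\omega/(\omega\log\omega)=\infty$, and hence $U(\omega_n)\to0$ along some sequence $\omega_n\to\infty$. When $U(\omega)<1$ each minimum equals $|\omega-\zeta|^{-1}$, so these zeros contribute at most $U(\omega)$ to~$V(\omega)$.
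\end{proof}

\subsection{Uniqueness}
We can now combine these estimates. The result is best stated in terms of the Fourier transform $\int\cos(\tau\lambda)\,\dd\mu_p$, which is the average amplitude for a quantum walk on the network to be at its starting node at time~$\tau$.

\begin{theorem}
\label{thm:unique}
Let $p^0$ and $p^1$ be degree distributions with finite positive means, let $\mu_0$ and $\mu_1$ be their spectral densities, and let $0<T\le\infty$. Then
\begin{equation}
\int\cos(\tau\lambda)\,\dd\mu_0(\lambda)=\int\cos(\tau\lambda)\,\dd\mu_1(\lambda)\quad\mbox{for all }0\le\tau<T
\label{eq:condspec}
\end{equation}
if and only if
\begin{equation}
\sum_kp^0_k\cos(\tau\sqrt k)=\sum_kp^1_k\cos(\tau\sqrt k)\quad\mbox{for all }0\le\tau<T.
\label{eq:conddeg}
\end{equation}
In particular, $\mu_0=\mu_1$ implies $p^0=p^1$.
\end{theorem}

\begin{proof}
Let $T_\mu$ and $T_p$ in $[0,\infty]$ be the largest values of $T$ for which Eqs.~\eqref{eq:condspec} and~\eqref{eq:conddeg} hold. We must show that they are equal. We may assume that at least one is positive. We may also assume that $T_p<\infty$, since otherwise $p^0=p^1$.

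If $\chi$ is bounded and continuous on $(0,\infty)$, it is classical that
\[
\limsup_{t\to\infty}{1\over t}\log\biggl|\int_0^\infty\e^{-t\tau}\chi(\tau)\,\dd\tau\biggr|=-\inf\{\tau:\chi(\tau)\ne0\}.
\]
(See, for instance, Appendix~2 of Ref.~\cite{Simon99}.) Since $\log(1+x^2/t^2)=2\int_0^\infty\e^{-t\tau}(1-\cos\tau x)\,\dd\tau/\tau$, both $F(t^2)$ and $f(t^2)$ are Laplace transforms of this kind, and
\begin{equation}
\limsup_{t\to\infty}{\log|F(t^2)|\over t}=-T_\mu,\qquad
\limsup_{t\to\infty}{\log|f(t^2)|\over t}=-T_p.
\label{eq:rates}
\end{equation}
The same representation gives $|f(w^2)|\le C\e^{-T_p\Re w}$ for $\Re w\ge1$.

Differentiating Eq.~\eqref{eq:condspec} or~\eqref{eq:conddeg} twice at $\tau=0$ shows that $c_0=c_1=c$. Hence $\Phi_\theta=(1-\theta)\Phi_0+\theta\Phi_1$. We claim that
\begin{equation}
\sup_\theta|m_\theta-m_0|=\Ord(1/s)\quad\mbox{as }s\to\infty.
\label{eq:means}
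\end{equation}
For $x\ge\frac12$ we have $|\Phi_\theta'(x)|\le1/(4x)\le\frac12$. For large $s$, Eq.~\eqref{eq:approx} therefore gives
\[
|m_\theta-m_0|\le2|\Phi_1(m_0)-\Phi_0(m_0)|+\Ord(1/s),
\]
and it remains to bound the first term. If $T_\mu>0$, then $\int(s+\lambda^2)^{-1}\dd(\mu_1-\mu_0)$ is exponentially small in~$\sqrt s$, because $t/(t^2+\lambda^2)=\int_0^\infty\e^{-t\tau}\cos(\tau\lambda)\,\dd\tau$. Equation~\eqref{eq:mfrommu} then gives $m_1-m_0=\Ord(1/s)$, and Eq.~\eqref{eq:approx} gives $\Phi_1(m_0)-\Phi_0(m_0)=\Ord(1/s)$. If instead $T_p>0$, we put $\sigma=s/m_0$ and use $\sum_ka_k=0$ to write
\[
\Phi_1(m_0)-\Phi_0(m_0)={\sigma\over c}\sum_k{ka_k\over\sigma-1+k}=-{\sigma(\sigma-1)\over c}\sum_k{a_k\over\sigma-1+k},
\]
which is exponentially small for the same reason. This proves Eq.~\eqref{eq:means}.

Now define $\omega$ by $\omega^2=s/m_0(s)$. It is a continuous function of $s$ with $\omega/\sqrt s\to1$, so it takes every sufficiently large value. Let $Z=Y/m_0$, where $Y$ is a message for~$p^\theta$. Then
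\[
\Lambda_k^\theta(s)=\E\log\biggl(1+{Z_0\over\omega^2+Z_1+\dots+Z_k}\biggr).
\]
Uniformly in~$\theta$, we have $0\le Z\le2$ for large~$s$, $\E Z=1+\Ord(\omega^{-2})$ by Eq.~\eqref{eq:means}, and $\E(Z-1)^2\to0$ because $Y\le1$ and $m_\theta\to1$. The hypotheses on $Z$ in Lemma~\ref{lem:transfer} thus hold with $\epsilon\to0$. Together with Lemma~\ref{lem:variation} this gives
\begin{equation}
F(s)=2f(\omega^2)+\mathrm{o}(M)
\label{eq:main}
\end{equation}
whenever Eq.~\eqref{eq:slow} holds with a fixed $L$ and with $M\ge\e^{-L\omega}$.

We use Eq.~\eqref{eq:main} twice. For every large $\omega$ we may take $M=C\e^{-T_p\omega}$ and $L=T_p+1$. Then $F(s)=\Ord(\e^{-T_p\omega})$, and Eq.~\eqref{eq:rates} gives $T_\mu\ge T_p$. At the points $\omega_n$ supplied by Lemma~\ref{lem:points} for $g(w)=f(w^2)$ we may instead take $M=|f(\omega_n^2)|$, enlarging $L$ if necessary. At the corresponding values $s_n$ we get
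\[
|F(s_n)|\ge|f(\omega_n^2)|=\e^{-(T_p+\mathrm{o}(1))\sqrt{s_n}}
\]
for large~$n$, so that $T_\mu\le T_p$.
\end{proof}

The same argument gives an infinitesimal version of uniqueness, which we need in the next section.

\begin{lemma}
\label{lem:linear}
Fix a degree distribution with finite positive mean. If $b$ is summable and $\sum_kb_k\Lambda_k(s)=0$ for all $s>0$, then $b=0$.
\end{lemma}

\begin{proof}
Take $\omega^2=s/m(s)$ and $Z=Y/m$, so that $\E Z=1$. If $b\ne0$, Lemmas~\ref{lem:transfer} and~\ref{lem:points} give $\sum_kb_k\Lambda_k(s_n)=(1+\mathrm{o}(1))f(\omega_n^2)\ne0$.
\end{proof}

Theorem~\ref{thm:unique} also implies that the degree distribution can be estimated from the eigenvalues of one large network, without assuming any parametric form.

\begin{corollary}
Let $p$ have finite positive mean~$c$. Let $G_n$ be simple graphs that converge locally to $\mathcal{T}_p$ and whose mean degrees converge to~$c$, and let $\rho_n$ be their symmetrized eigenvalue distributions. If $\hat p^n$ minimizes $d(\mu_{\hat p},\rho_n)$ to within $1/n$ over all degree distributions $\hat p$ with finite positive mean, then $d(\hat p^n,p)\to0$.
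\end{corollary}

\begin{proof}
The second moment of $\rho_n$ is the mean degree of~$G_n$, so $d(\rho_n,\mu_p)\to0$ and hence $d(\mu_{\hat p^n},\mu_p)\to0$. In particular $\lambda^2$ is uniformly integrable under the measures~$\mu_{\hat p^n}$. The degree of the root is the conditional mean of $\lambda^2$ given the tree, so it is uniformly integrable too. The sequence $\hat p^n$ is therefore relatively compact for~$d$. Each limit point has mean $c$ and spectral density~$\mu_p$, and so equals~$p$.
\end{proof}

\section{Stability}
\label{sec:stable}
We now ask how much an error in the spectrum can be amplified when we pass to the degrees. Throughout this section $\mathcal{F}$ is a family of degree distributions with
\begin{equation}
\inf_{p\in\mathcal{F}}\sum_kkp_k>0,\qquad\lim_{n\to\infty}\,\sup_{p\in\mathcal{F}}\sum_{k>n}k^2p_k=0.
\label{eq:family}
\end{equation}
Replacing $\mathcal{F}$ by its closed convex hull, we may assume that it is convex and compact for~$d$. On $\mathcal{F}$ the excess degree $J$ is uniformly integrable, and its mean $\kappa=\E J$ is bounded and continuous.

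The mechanism is that a node of large degree $k$ produces a pair of spectral peaks at $\lambda^2\simeq k+\kappa$, narrow enough to be told apart from those of degree $k+1$. We make this precise with the spectral averaging method of Birman and Solomyak (see Ref.~\cite{Simon98}).

\begin{lemma}
\label{lem:shift}
For $p\in\mathcal{F}$ and $k\ge0$ there is a function $\xi_k$ with $\Lambda_k(s)=\int_0^\infty\xi_k(x)(s+x)^{-1}\dd x$ and $\|\xi_k\|_1\le1+2\sqrt\kappa$. Moreover,
\begin{equation}
\lim_{k\to\infty}\,\sup_{p\in\mathcal{F}}\bigl\|\xi_k-\mathbf{1}_{[k+\kappa,\,k+\kappa+1]}\bigr\|_1=0.
\label{eq:peaks}
\end{equation}
\end{lemma}

\begin{proof}
Join a root $o$ to branches $1,\ldots,k$ by edges of weight~1, and to the root $u$ of a further branch~0 by an edge of weight~$\sqrt r$, where $0<r\le1$. Call the adjacency operator~$\mat{A}_r$. Let $J_i$ be the number of children of the root of branch~$i$, and let $\chi$ be the indicator vector of the children of~$u$. Then $\mat{A}_r\delta_u=\sqrt r\,\delta_o+\chi$ and $\|\chi\|^2=J_0$.

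With $z^2=-s$, the resolvent identity shows that the $(o,u)$ entry of $(z-\mat{A}_r)^{-1}$ is $-\sqrt r\,Y_0/(s+S_k+rY_0)$. Because the tree is bipartite, this entry also equals $-\langle\delta_o,(s+\mat{A}_r^2)^{-1}\mat{A}_r\delta_u\rangle$. Thus
\[
{Y_0\over s+S_k+rY_0}=\bigl\langle\delta_o,(s+\mat{A}_r^2)^{-1}(\delta_o+r^{-1/2}\chi)\bigr\rangle.
\]
Let $\gamma_r$ and $\gamma_r'$ be the spectral measures of $\mat{A}_r^2$ for the pairs $(\delta_o,\delta_o)$ and $(\delta_o,\chi)$. Integrating over $r$ gives
\begin{equation}
\log(s+S_k+Y_0)-\log(s+S_k)=\int{\dd\gamma(x)\over s+x},\qquad
\gamma=\int_0^1\bigl(\gamma_r+r^{-1/2}\gamma_r'\bigr)\dd r.
\end{equation}
The total variation of $\gamma$ is at most $1+2\sqrt{J_0}$. For $\Im s>0$ both logarithms have imaginary part in $(0,\pi)$, so by Stieltjes inversion $\gamma$ has a density $\Xi$ with $|\Xi|\le1$. The function $\xi_k=\E\,\Xi$ has the first two properties claimed.

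Now let $k\to\infty$, with all estimates uniform in $p\in\mathcal{F}$ and in~$r$. For a suitable sequence $\epsilon_k\to0$, the following hold with probability tending to one:
\begin{enumerate}
\item There are at most $k^{5/4}$ nodes within distance 4 of~$o$.
\item Each node at distance 1 or 2 has at most $\epsilon_kk$ children.
\item $|k^{-1}(J_1+\dots+J_k)-\kappa|\le\epsilon_k$.
\end{enumerate}
The first holds because the expected number of these nodes is $\Ord(k)$. The second and third follow from the uniform integrability of~$J$, which gives $k\,\Prob(J>\epsilon k)\to0$ for each $\epsilon>0$ and a uniform law of large numbers.

On this event we construct an approximate eigenvector. For $k/2\le\lambda^2\le2k$, set $\tilde Y_v=1$ at distance~3, and at distances 2 and~1 set $\tilde Y_v=(1-\lambda^{-2}\sum_{v'}\tilde Y_{v'})^{-1}$, where $v'$ runs over the children of~$v$. All of these numbers are $1+\Ord(\epsilon_k)$, and at the root of branch $i$ we have $\tilde Y_i=1+(1+\Ord(\epsilon_k))J_i/\lambda^2$. By the intermediate value theorem, the equation $\lambda^2=\tilde Y_1+\dots+\tilde Y_k+r\tilde Y_0$ has a solution $\lambda>0$ with
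\[
\lambda^2=k+\kappa+r+\mathrm{o}(1).
\]
Put $\phi_o=1$. At distances 1 to~3 let $\phi_v$ be the value at the parent of $v$ multiplied by $\tilde Y_v/\lambda$ and by the weight of the connecting edge, and put $\phi_v=0$ further out. Then $(\mat{A}_r-\lambda)\phi$ vanishes except at distance~4, where its entries are $\Ord(k^{-3/2})$. Hence $\|(\mat{A}_r-\lambda)\phi\|=\Ord(k^{-7/8})$, while $\|\phi\|^2=2+\mathrm{o}(1)$.

It follows that $\phi$ lies within $\mathrm{o}(1)$ of the spectral subspace of $\mat{A}_r$ for the interval $\lambda\pm k^{-3/4}$. The spectral measure at $o$ therefore gives this interval mass at least $\frac12-\mathrm{o}(1)$, and by symmetry it gives the same mass to the reflected interval. So $\gamma_r$ puts mass $1-\mathrm{o}(1)$ within $\mathrm{o}(1)$ of $k+\kappa+r$.

Splitting the line at $k/2$ and using the Cauchy--Schwarz inequality, we can bound the total variation of $\gamma_r'$ by
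\[
\|\chi\|\,\gamma_r([0,k/2])^{1/2}+(2/k)^{1/2}\|\mat{A}_r\chi\|.
\]
The two norms depend on neither $k$ nor $r$ and are tight over~$\mathcal{F}$, so this bound tends to zero in probability.

Thus, in probability, $\|\Xi\|_1\le1+\mathrm{o}(1)$ and $\int_I\Xi\ge1-\mathrm{o}(1)$, where $I$ is an $\mathrm{o}(1)$-neighborhood of $[k+\kappa,k+\kappa+1]$. Since $\Xi\le1$, we get $\|\Xi-\mathbf{1}_I\|_1=\int_I(1-\Xi)+\int_{I^c}|\Xi|\to0$. This quantity is bounded by $\Ord(1+\sqrt{J_0})$, which has bounded second moment, so its mean also tends to zero. Equation~\eqref{eq:peaks} follows.
\end{proof}

Lemma~\ref{lem:shift} takes care of the high degrees, and the uniqueness results take care of the finitely many that remain.

\begin{theorem}
\label{thm:stable}
If the family $\mathcal{F}$ satisfies Eq.~\eqref{eq:family}, there is a constant $C$, depending only on~$\mathcal{F}$, such that
\begin{equation}
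C^{-1}d(p,p')\le d(\mu_p,\mu_{p'})\le C\,d(p,p')\quad\mbox{for all }p,p'\in\mathcal{F}.
\end{equation}
In particular this holds for $\mathcal{F}=\mathcal{P}_\alpha$ when $\alpha>3$.
\end{theorem}

\begin{proof}
Let $C_0=1+2\sup_{\mathcal{F}}\sqrt\kappa$. By Lemmas~\ref{lem:variation} and~\ref{lem:shift} and the uniqueness of Stieltjes transforms, any pair $p^0,p^1\in\mathcal{F}$ satisfies
\begin{equation}
N=2\sum_kb_k\bar\xi_k-(c_1-c_0)\,\bar\xi,\qquad
\bar\xi_k=\int_0^1\xi_k^\theta\,\dd\theta,\qquad
\bar\xi=\int_0^1\sum_kq_k^\theta\xi_k^\theta\,\dd\theta.
\label{eq:realaxis}
\end{equation}
The functions $\bar\xi_k$ and $\bar\xi$ have norm at most~$C_0$, so $\|N\|_1\le3C_0\|b\|_1$. This is the upper bound.

If the lower bound fails, there is a sequence of distinct pairs, indexed by~$n$, with $\|N^n\|_1/\|b^n\|_1\to0$. Along a subsequence both members of the pair converge. The two limits have the same spectral density, so by Theorem~\ref{thm:unique} they are the same distribution~$p$. The interpolating distributions then converge to $p$ uniformly in~$\theta$. Put $\hat b^n=b^n/\|b^n\|_1$. Since $|c_1-c_0|\le\|N\|_1$, Eq.~\eqref{eq:realaxis} gives
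\begin{equation}
\Bigl\|\sum_k\hat b^n_k\bar\xi^n_k\Bigr\|_1\to0.
\label{eq:null}
\end{equation}

Along a further subsequence $\hat b^n_k\to\hat b_k$ for each~$k$, where $\hat b$ is summable. By Eq.~\eqref{eq:peaks}, for fixed $s>0$ we have $\Lambda_k(s)\to0$ as $k\to\infty$, uniformly on~$\mathcal{F}$. We may therefore integrate the function in Eq.~\eqref{eq:null} against $(s+x)^{-1}$ and pass to the limit term by term. This gives $\sum_k\hat b_k\Lambda_k(s)=0$ for the distribution~$p$, and Lemma~\ref{lem:linear} shows that $\hat b=0$.

Let $\kappa$ be the mean excess degree of~$p$. By Eq.~\eqref{eq:peaks} and the continuity of the mean excess degree, there is a $k_0$ such that $\|\bar\xi^n_k-\mathbf{1}_{[k+\kappa,\,k+\kappa+1]}\|_1\le\frac12$ for all $k>k_0$ and all large~$n$. These intervals do not overlap, so
\[
\Bigl\|\sum_k\hat b^n_k\bar\xi^n_k\Bigr\|_1\ge\frac12\sum_{k>k_0}|\hat b^n_k|-C_0\sum_{k\le k_0}|\hat b^n_k|\to\frac12,
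\]
which contradicts Eq.~\eqref{eq:null}.
\end{proof}

\section{Examples}
\label{sec:examples}
We give three examples. They show that uniqueness cannot be deduced from moments, that it needs a finite mean, and that stability is lost below exponent~3.

\subsection{Different degrees with equal spectral moments}
Take a nonzero, smooth, even, real function of period $2\pi$ that vanishes on $[-3,3]$, and write it as $\sum_{n\ge0}u_n\cos n\tau$. The coefficients decay faster than any power of $n$ and sum to zero. Let $p^0$ and $p^1$ be supported on the perfect squares, with $p^0_{n^2}$ proportional to the positive part of $u_n$ and $p^1_{n^2}$ proportional to the negative part.

These distributions have disjoint supports and finite moments of all orders, and they satisfy Eq.~\eqref{eq:conddeg} with $T=3$. By Theorem~\ref{thm:unique} the Fourier transforms of their spectral densities agree on $[-3,3]$. The two limiting trees therefore have the same expected number of closed walks of every length from the root, although they have no degree in common and their spectral densities are different.

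\subsection{Infinite mean degree}
\label{sec:infinite}
Suppose that the empirical degree distribution of a configuration model on $n$ nodes converges weakly to a probability distribution with infinite mean. The sum of the degrees~$\Sigma$ then satisfies $\Sigma/n\to\infty$. For fixed $\Delta$, the expected number of edges with both ends at nodes of degree at most $\Delta$ is no more than $(\Delta n)^2/(\Sigma-1)=\mathrm{o}(n)$. The rank of the adjacency matrix is at most twice the number of such edges plus twice the number of nodes of degree greater than~$\Delta$. Taking $\Delta$ large, we see that the rank is $\mathrm{o}(n)$ in probability. The limiting spectral density is thus a point mass at zero for every distribution with infinite mean.

\subsection{Interacting hubs}
The proof of Theorem~\ref{thm:stable} relied on the fact that a hub is unlikely to have a neighbor of comparable degree. Below exponent~3 it can have many such neighbors, and these smear its spectral peak over many consecutive degrees. An oscillating change in the degree distribution can then be almost invisible in the spectrum.

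\begin{theorem}
\label{thm:unstable}
For every large integer $K$ there are degree distributions $p^0$ and $p^1$, supported on $\{1\}\cup\{K+1,\ldots,2K\}$, with equal means and with $p^0_k,p^1_k\le2K^{-3}\log^2K$ for $k>1$, such that
\begin{equation}
d(p^0,p^1)\ge K^{-3},\qquad d(\mu_0,\mu_1)=\Ord(K^{-\ell})\quad\mbox{for every fixed }\ell.
\end{equation}
Consequently, for $2<\alpha<3$, no inequality $d(p,p')\le C\,d(\mu_p,\mu_{p'})^\vartheta$ with $\vartheta>0$ holds on~$\mathcal{P}_\alpha$.
\end{theorem}

\begin{proof}
Let $R=\lceil\log^2K\rceil$. Put $p^0_k=R/K^3$ for $K<k\le2K$, with the remaining mass at degree~1, and define $p^1=p^0+a$ by the generating function
\begin{equation}
a(\zeta)=\sum_ka_k\zeta^k={R\over K^3}\,\zeta^{K+1}\biggl({1-\zeta\over2}\biggr)^R.
\end{equation}
Then $|a_k|\le R/(2K^3)$ and $a(1)=a'(1)=0$, so $p^1$ is a distribution with the same mean as~$p^0$. Also $d(p^0,p^1)\ge\frac12\sum_k|a_k|=R/(2K^3)\ge K^{-3}$. For $\alpha<3$ both distributions lie in $\mathcal{P}_\alpha$ once $K$ is large, so only the bound on $d(\mu_0,\mu_1)$ remains to be proved.

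Under any $p^\theta$ the root of a branch is either a \defn{leaf}, with $J=0$ and $Y=1$, or a \defn{hub}, with $K\le J<2K$. Each of these $K$ values of $J$ has probability between two positive constant multiples of~$R/K^2$.

Fix an integer $\ell\ge1$, on which constants may depend. Let $\eta=K^{-\ell}$ and $s=t^2=-x+\ii\eta$ with $0\le x\le8K$, so that $|t|\le3\sqrt K$ and $\Re t\ge K^{-\ell-1}$. Equation~\eqref{eq:variation2} and Frullani's formula give
\begin{equation}
F(s)=-2\int_0^1\!\int_0^\infty\e^{-tu}\,a(\varphi)\,{\dd u\over u}\,\dd\theta,\qquad
\varphi=\E\,\e^{-uy}=\E\,\e^{-X_J},\qquad X_k={ut\over s+S_k}.
\label{eq:charfn}
\end{equation}
Here $\Re X_k\ge0$ and $|1-\varphi|\le u/\Re t$. We will show that for some $\delta'>0$, uniformly in $\theta$, $x$, and $0\le u\le K^{\ell+2}$,
\begin{equation}
|\varphi|^K\,\biggl|{1-\varphi\over2}\biggr|^{R-1}\le\e^{-\delta'R}.
\label{eq:damping}
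\end{equation}

\emph{Step 1: $S_k$ stays close to~$k$.} The sequence $S_0,\ldots,S_{2K-1}$ increases by exactly 1 at each step, except at the steps where $Y_k$ comes from a hub. The expected number of these hub steps is~$\Ord(R)$. Between two of them the sequence visits a disk of radius $\varrho\ge1$ at most $3\varrho$ times. Hence, given that a branch is a hub, the probability that $|s+S_J|\le\varrho$ is $\Ord(\varrho R/K)$. Taking $\varrho=K/R^3$, we see that a hub has $|Y|>9R^3$ with probability $\Ord(R^{-2})$. With probability $1-\Ord(1/R)$, therefore, there are at most $R^2$ hub steps and none of them has $|Y|>9R^3$. On this event, which we call~$\mathcal{E}$, we have $|S_k-k|\le10R^5$ for all $k<2K$.

Either the lowest or the highest quarter of $[K,2K)$ is at distance at least $K/4$ from~$x$. Call that quarter~$I$. On $\mathcal{E}$ we have
\begin{equation}
K/5\le|s+S_k|\le12K\quad\mbox{for all }k\in I.
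\label{eq:denominators}
\end{equation}

\emph{Step 2: the numbers $\e^{-X_k}$ are not all close to~$-1$.} We claim that for some $\delta>0$,
\begin{equation}
\sum_{k\in I}\Prob\bigl(|1+\e^{-X_k}|\ge\delta\bigr)\ge\delta K.
\label{eq:phases}
\end{equation}
If $|ut|\le K/5$, then on $\mathcal{E}$ we have $|X_k|\le1$ for $k\in I$ and the claim is immediate. Otherwise $K/5<|ut|\le K^{\ell+3}$. Let $j=1$ if $|ut|\le K^{3/2}$ and $j=2\ell+4$ if not, and put
\[
h=\bigl\lfloor\epsilon K(K/|ut|)^{1/j}\bigr\rfloor,
\]
where $\epsilon$ is a small constant. Then $h\ge\epsilon\sqrt K/2$ and $jh\le K/10$. For at least $K/10$ values of $k$ the progression $k,k+h,\ldots,k+jh$ lies in~$I$. For each such~$k$, with probability $1-\mathrm{o}(1)$,
\begin{equation}
\sum_{i=0}^j(-1)^i\binom{j}{i}X_{k+ih}=(1+\mathrm{o}(1))\,{j!\,h^j\,ut\over\prod_{i=0}^j(s+S_{k+ih})}.
\label{eq:difference}
\end{equation}
For $j=1$ this holds because $S_{k+h}-S_k=h+\Ord(R^5)$ on~$\mathcal{E}$. For $j>1$ we have $h\le K^{1-1/(2j)}$, so with probability $1-\mathrm{o}(1)$ there is no hub step between $k$ and $k+jh$, and then the identity is exact.

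By Eq.~\eqref{eq:denominators}, if $\epsilon$ is small enough the right-hand side of Eq.~\eqref{eq:difference} has modulus between a positive constant and~1. If $|1+\e^{-X_{k+ih}}|<\delta$ for all~$i$, however, each $X_{k+ih}$ is within $2\delta$ of an odd multiple of~$\pi\ii$, and the left-hand side is within $2^{j+1}\delta$ of a multiple of~$2\pi\ii$. For small $\delta$ this is impossible. So with probability $1-\mathrm{o}(1)$ some member of the progression has $|1+\e^{-X}|\ge\delta$. Each index lies in at most $j+1$ of the progressions, and summing over $k$ proves Eq.~\eqref{eq:phases}.

\emph{Step 3: proof of Eq.~\eqref{eq:damping}.} A leaf contributes the deterministic value $\e^{-X_0}$ to~$\varphi$, and has probability $1-\Ord(R/K)$. If $|1+\e^{-X_0}|\ge\delta/2$, then $|1+\varphi|\ge\delta/4$. Since $|\varphi|\le1$, this gives $|1-\varphi|^2\le4-\delta^2/16$, and the second factor in Eq.~\eqref{eq:damping} is exponentially small in~$R$. If instead $|1+\e^{-X_0}|<\delta/2$, then by Eq.~\eqref{eq:phases} two independent copies of $\e^{-X_J}$ differ by at least $\delta/2$ with probability at least a constant times $R/K$. The variance of $\e^{-X_J}$, and hence $1-|\varphi|^2$, is then at least a constant times $R/K$, and the first factor is exponentially small in~$R$.

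\emph{Step 4: return to the real line.} Splitting the integral in Eq.~\eqref{eq:charfn} at $u=K^{\ell+2}$, we get
\[
|F(-x+\ii\eta)|\le K^{2\ell+3}\e^{-\delta'R}+K^{2\ell+2}\e^{-K}\qquad(0\le x\le8K),
\]
which is smaller than any power of $1/K$. By Eq.~\eqref{eq:defsF}, $-\pi^{-1}\Im F(-x+\ii\eta)$ is the convolution of $N$ with a Lorentzian of width~$\eta$. The function $N$, extended by zero to negative arguments, has total variation at most~4 and $\|N\|_1\le c_0+c_1\le4$. It therefore differs from this convolution by $\Ord(\eta\log(1/\eta))$ in~$L^1$. Finally, a tree with degrees at most $2K$ has $\|\mat{A}\|^2\le8K$, so $N$ is supported in $[0,8K]$. Thus $d(\mu_0,\mu_1)=\|N\|_1=\Ord(K^{-\ell}\log K)$. Since $\ell$ was arbitrary, the theorem follows.
\end{proof}

\section{Conclusions}
\label{sec:concs}
We have shown that a configuration model with finite mean degree is determined by its spectral density, and that the Fourier transform of the density up to time $T$ carries the same information as the cosine transform of $\sqrt{D}$ up to time~$T$. The degree-based approximation, although not exact, captures the difference between two such models accurately enough to establish this. We have also shown that recovery of the degrees is Lipschitz stable on the family $\mathcal{P}_\alpha$ for $\alpha>3$, and not H\"older stable for $2<\alpha<3$.

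Several questions remain. The constant in the lower bound of Theorem~\ref{thm:stable} comes from a compactness argument and is not explicit. Our results do not decide stability on~$\mathcal{P}_3$. Theorem~\ref{thm:unstable} is a statement about the family $\mathcal{P}_\alpha$ as a whole, and we have not proved that the same instability occurs around a fixed pure power law, although we expect it does. It would also be of interest to know whether part of the spectrum, such as its tail when the degrees are unbounded, is already enough to determine the whole degree distribution.

\end{document}
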